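# Two easy positives suffice to recover well-separated modes with smooth margin losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Easy positive sampling (EPS) pairs each anchor with the nearest of $m$ candidates that share its label. In experiments it separates the hidden modes of a class, but existing theory does not identify the clusters it forms. We prove that it recovers the modes. We study the population objective with noisy labels, random negatives, weight decay and a smooth triplet or contrastive loss. The embedding is linear, or is a ReLU network of fixed depth with a linear skip connection.

For a mixture of separated Gaussian modes of width $\sigma$ and $m=2$, *every non-zero local minimum* determines the mode of a fresh sample with error $\tilde O(\sqrt\sigma)$. There may be any number of modes. The constant is polynomial in the inverse of the smallest mode weight, and is independent of the input dimension, network width and embedding dimension. If the labels carry a linear signal, a perturbed form of SGD attains this bound in polynomial time from any initialization. Recovery can fail with one positive, and also with the unsmoothed hinge.

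## 1 Introduction

A class usually consists of several modes, such as the viewpoints of a car or the letters of an alphabet. An embedding that sends the whole class to one point loses these distinctions. Levi, Xiao, Wang and Darrell [1] argued that label noise drives margin-based losses to this *class collapse*, and studied EPS [2] as a remedy. Their networks, trained with EPS on parity or alphabet labels, separated individual digits and letters.

The theory in [1] compares a collapsed embedding with one in which a class is cut in two, and examines individual terms of the loss. The cut is unrelated to the inputs. So the main question raised by the experiments remains: does training with EPS recover the *true* modes?

The usual explanation is that the nearest positive comes from the anchor's own mode, so that different modes are never pulled together. This requires a batch that covers the modes and an embedding that already distinguishes them.

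We identify a mechanism that requires neither. Suppose that two modes occupy the same location. Seen from an anchor elsewhere, they are tied for the role of nearest positive. Moving one towards the anchor and the other away lowers the minimum distance, whichever is moved closer. The objective therefore has a concave corner wherever modes merge, and a smooth loss has too little curvature to offset it. Two positives are enough to create the tie.

All results concern expected losses. Theorems 1–3 assume noisy labels, a smooth loss, random negatives, weight decay and a trainable linear path from input to output.

- **Arbitrary data (Theorem 1).** Under a fourth-moment bound, we bound the overlap, at any local minimum, of two linearly separated sets of inputs that are mapped into a small ball.
- **Recovery (Theorem 2).** For separated Gaussian modes of width $\sigma$, every non-zero local minimum has mode error $\tilde O(\sigma^{1/m})$ for fixed $m\ge2$. At a non-zero global minimum the error is $e^{-\Omega(1/\sigma^2)}$.
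- **Training (Theorem 3).** If the labels also carry a linear signal, perturbed SGD attains the first of these bounds in polynomial time.
- **Necessity (Theorem 4).** In an explicit linear example, $m=1$ gives chance-level recovery within each class at every global minimum. With $m=2$ and the exact hinge, class collapse is still a local minimum.

## 2 Related Work

**Sampling methods.** Nearest positives were used for place recognition in [3], for metric learning in [1, 2], and for supervised pre-training in [4]. The closest theory is [1], from which we take the question and the noisy-label viewpoint. To our knowledge, there is no earlier guarantee that such a sampler recovers latent modes.

**Class collapse.** Minimizers of the supervised contrastive loss with free features collapse each class [5]. Chen et al. [6] obtain within-class spread by adding a class-conditional term. They point out that spread alone need not respect subclasses, and study inductive biases that keep each subclass together. Weight decay plays that role here. Lee et al. [7] determine when the global minimizers of a mixed supervised and self-supervised loss avoid collapse, for free features in high dimension.

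For linear models with a spectral loss, Xue et al. [8] show that minimum-norm solutions lose the subclass feature. They also show that gradient descent can learn it early in training, and that an unsupervised term based on augmentations preserves it. Our guarantee uses no augmentations or auxiliary contrastive term. It covers all non-zero local minima, allows a deep nonlinear branch, and holds even for one-dimensional embeddings.

**Non-convex optimization.** It is classical that optimal quantizers have no ties between centres [9]. Qian, Zhang and Chen [10] use perturbations across Voronoi boundaries to describe all local minima of $k$-means on separated mixtures. We borrow the principle that ties create negative curvature, and apply it to ties between *data points*. The outcome differs: a local minimum of $k$-means can assign several modes to one centre. Our training analysis uses randomized smoothing [11] and the saddle-escape method of [12, 13].

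## 3 Preliminaries

Let $X\in\mathbb R^d$ have law $P$, and let its label $Y$ range over a finite set with at least two elements. We normalize so that $\|\langle v,X\rangle\|_{L^4}\le3$ for every unit vector $v$. Labels are noisy: for some $\varepsilon>0$,
$$\mathbb P(Y=y\mid X)\ge\varepsilon\qquad\text{for every label }y.\tag{N}$$

**Embeddings.** We use bias-free networks $f_\theta:\mathbb R^d\to\mathbb R^q$ of the form
$$f_\theta(x)=Wx+U_h\,\mathrm{ReLU}(U_{h-1}\cdots\mathrm{ReLU}(U_1x)).$$
The widths and $q\ge1$ are arbitrary, and $\theta\in\mathbb R^p$ collects all the matrices. Omitting the second term gives a linear embedding.

**Losses.** The loss $\varphi(a,b)\ge0$ depends on the squared distances $a$ to the positive and $b$ to the negative. Write $\varphi_1,\varphi_2$ for its partial derivatives and $\varphi_0=\varphi(0,0)$. We call $\varphi$ a *smooth margin loss* if it is convex, has a $\beta$-Lipschitz gradient, and satisfies
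$$0\le\varphi_1\le1,\qquad|\varphi_2|\le1,\qquad\varphi_1(a,b)\ge c>0\ \text{ for }a\ge b .$$
Examples are the triplet loss $\ell(a-b)$ and the contrastive loss $a+\ell(-b)$. Here $\ell$ can be the softplus function, or the hinge $\ell(t)=\mathbb E(t+\alpha)_+$ with its margin $\alpha$ drawn uniformly from an interval of positive numbers.

**Sampling.** Draw an anchor $(X_0,Y)$. Given its label, independently draw positives $X_1,\dots,X_m$ conditioned on having that label, and a negative $X_-$ conditioned on not having it. Put $D_k=\|f(X_0)-f(X_k)\|^2$. The EPS risk and the training objective are
$$R(f)=\mathbb E\,\varphi\Big(\min_{1\le j\le m}D_j,\ D_-\Big),\qquad L(\theta)=R(f_\theta)+\lambda\|\theta\|^2,\qquad0<\lambda\le1 .$$
The case $m=1$ is random positive sampling.

**Notation.** Constants $C$, and those hidden in $\lesssim$, are bounded by polynomials in $\beta,\varphi_0,1/c,1/\varepsilon,1/\lambda$. For the mixtures of Section 4.3 they may also involve $1/\pi$ and $1/\delta$. The polynomials depend only on $m$ and $h$. In particular, these constants do not depend on $d$, $q$, the widths or $\sigma$.

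## 4 Mode recovery

### 4.1 Ties between positives

The mechanism is easiest to see in the finite model of [1]. There are $n\ge4$ samples with independent random labels, each label having positive probability for each sample. The vectors $f(x_i)$ are free. Every anchor is matched with its nearest other same-label sample, if there is one, and with all its negatives.

**Proposition 1.** *In this model, let $\varphi$ be continuously differentiable with $\varphi_1>0$. Then every local minimum of the expected loss is constant or injective.*

*Proof.* Otherwise $f(x_i)=f(x_j)\ne f(x_k)$ for distinct $i,j,k$. Move $f(x_i)$ in the directions $\pm(f(x_k)-f(x_i))$ and add the two one-sided derivatives. Each term of the loss contributes $\varphi_1$ times the smallest minus the largest derivative of the squared distance among its tied nearest positives. All contributions are at most zero. When $i,j,k$ alone share a label, the contribution of anchor $k$ is negative. So one of the two directions decreases the loss. ∎

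Injectivity on a finite sample does not tell us whether a fresh sample reveals its mode. For that we need a quantitative statement about distributions.

### 4.2 Arbitrary data in a noisy environment

Theorems 1–3 assume the setting of Section 3, a smooth margin loss, and $m\ge2$. Theorems 1 and 2 are proved in Appendix A.

**Definition 1.** The *overlap* of two finite measures is the mass of the largest measure dominated by both. For $A,B\subset\mathbb R^d$, let $\omega_f(A,B)$ be the overlap of $\mathbb P(X\in A,\ f(X)\in\cdot)$ and $\mathbb P(X\in B,\ f(X)\in\cdot)$.

**Theorem 1.** *Let $f=f_\theta$ at a local minimum of $L$. Let $v$ be a unit vector, let $A,B,G\subset\{x:|\langle v,x\rangle|\le2\}$ with $P(G)>0$, and let $z,z'\in\mathbb R^q$ be at distance $\Delta>0$. Suppose that*

1. *$\langle v,x-x'\rangle\ge\delta>0$ for all $x\in A$ and $x'\in B$;*
2. *$f(A\cup B)$ lies within distance $r\le\delta\Delta/32$ of $z$;*
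3. *$f(G)$ lies within distance $\Delta/4$ of $z'$.*

*Then*
$$\omega_f(A,B)^m\le\frac{C\,r}{P(G)^2\,\delta^2\,\Delta}.$$

Thus the more tightly the network compresses two separated groups, the less it can mix them.

For example, suppose that $\|X\|\le2$ and that $f(X)$ is not almost surely constant. Taking $r=0$ shows that $P$, restricted to any level set of $f$, is supported on at most one point. This excludes the collapse of any part of a class, as well as the collapse of the whole class.

### 4.3 Recovering the modes

Let $Z\in\{1,\dots,K\}$, $K\ge2$, be a hidden mode, and assume
$$\mathbb P(Z=i)\ge\pi,\qquad X\mid\{Z=i\}\sim\mathcal N(\mu_i,\Sigma_i),\qquad\Sigma_i\preceq\sigma^2I,\tag{G}$$
where $0<\sigma\le1/2$, $\|\mu_i\|\le1$, and $\|\mu_i-\mu_j\|\ge3\delta>0$ for $i\neq j$. This implies our moment normalization. The noise may have norm about $\sigma\sqrt d$, far larger than the distance between modes. The labels are restricted only by (N).

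Define
$$\mathrm{err}(f)=\inf_\psi\mathbb P\big(\psi(f(X))\ne Z\big),\qquad z_i=\mathbb E[f(X)\mid Z=i],\qquad\bar\sigma=\sigma\sqrt{\log(1/\sigma)} .$$

**Theorem 2.** *Assume (G). Every local minimum $\theta\ne0$ of $L$ satisfies*
$$\mathrm{err}(f_\theta)\le C\,\bar\sigma^{1/m}.$$
*If $\theta\neq0$ is a global minimum, then assigning $f_\theta(X)$ to its nearest centre $z_i$ has error at most $2e^{-1/(C\sigma^2)}$.*

For any distribution on $\mathbb R^q$ with finitely many labels, the asymptotic nearest-neighbour error is at most twice the Bayes error [14]. Hence Recall@1 *for the hidden modes* is at least $1-2C\bar\sigma^{1/m}$ in the limit of a large gallery. If the embedding is linear and $\Sigma_i=\sigma^2I$, the optimal $\psi$ is a linear classifier, so a linear probe recovers the modes.

### 4.4 Training

To keep training away from $\theta=0$, we assume that the labels carry a linear signal. For some unit vector $v_*$,
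$$\mathbb E\Big[\varphi_1(0,0)\max_{j\le m}\langle v_*,X_0-X_j\rangle^2+\varphi_2(0,0)\langle v_*,X_0-X_-\rangle^2\Big]\le-2\lambda.\tag{I}$$
For a triplet loss this says that, along one direction, even the farthest positive is on average closer than the negative. Expanding $L$ along $W=sev_*^\top$, for a unit vector $e$, shows that $0$ is then not a local minimum.

By *perturbed SGD* we mean the following procedure. Let $\Xi\in\mathbb R^p$ have independent coordinates, each the sum of two independent uniform variables on $[-1,1]$.

1. Run $N$ epochs. Each starts by adding to $\theta$ a uniform point of the ball of radius $\kappa$, and then takes $T$ mini-batch gradient steps.
2. Compute each sample gradient on a fresh tuple at $\theta+\rho\Xi$, with a fresh $\Xi$.
3. Return $\hat\theta=\theta+\rho\Xi$, where $\theta$ is the point just before a uniformly chosen epoch.

**Theorem 3.** *Assume (G) and (I), and fix $m$ and $h$. For every initial point $\theta_0$, the hyperparameters can be chosen so that*
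$$\mathbb E\,\mathrm{err}(f_{\hat\theta})\le C\,\bar\sigma^{1/m}.$$
*The number of sample gradients is polynomial in $p$, $\|\theta_0\|$, $1/\sigma$ and the parameters on which $C$ depends. The constant $C$ does not depend on $\theta_0$.*

All layers are trained together. The proof is in Appendix B.

## 5 A two-class example

The following distribution has two labels and many modes, like the parity experiment in [1]. Let $e_0,\dots,e_n$ be orthonormal. Draw $t\in\{\pm1\}$ and $k\in\{1,\dots,n\}$ independently and uniformly, and set
$$X=\frac{te_0+e_k}{\sqrt2}+\mathcal N(0,\sigma^2I),\qquad Z=(t,k).$$
The label is $t$, flipped independently with probability $\varepsilon$.

**Theorem 4.** *In this example, use linear embeddings and $\varphi(a,b)=\ell(a-b)$. Let $0<\varepsilon\le1/10$, $\sigma\le1/3$ and $0<\lambda\le\ell'(0)/4$.*

*(a) Let $\varphi$ be a smooth margin loss and $m=1$. Every global minimum makes $f(X)$ independent of $k$, so $\mathrm{err}(f)\ge1-1/n$. If $q\ge d$, this holds for every local minimum.*

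*(b) Let $\varphi$ be a smooth margin loss, $m=2$ and $\sigma>0$. Then (I) holds, and every local minimum has $\mathrm{err}(f)\le C\sqrt{\bar\sigma}$.*

*(c) Let $\ell(u)=(u+1)_+$, $m=2$, $q=1$ and $\sigma=0$. Then the collapsed embedding $f(X)=t/2$ is a local minimum.*

The proof is in Appendix C.

In (b), a positive from the anchor's own mode is available with probability at most $2/n$. Moreover, for fixed $\sigma$ and large $d$, squared input distances fluctuate on the scale $\sigma^2\sqrt d$, while the modes contribute $O(1)$. So recovery needs neither a batch that covers the modes nor informative initial neighbours.

Part (c) shows that the corner of the hinge can hold a class together. By (b), drawing the margin at random removes this obstruction.

## 6 Conclusion

With a smooth margin loss and noisy labels, competition between two positives prevents compressed modes from overlapping. For narrow, separated Gaussian modes and networks with a linear path, this gives recovery at every non-zero local minimum. When the labels carry a linear signal, it also gives a polynomial-time training guarantee.

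The bounds are informative when $\sigma$ is polynomially small in the problem parameters, a regime in which dedicated clustering methods also apply. We do not claim that the exponent $1/m$ is optimal, and our results do not explain the further gains from larger batches reported in [1]. Mined negatives, normalized outputs and networks without a linear path remain open.

## Appendix

### A: Proofs of Theorems 1 and 2

By (N), given the anchor and its label, each positive and the negative has law at least $\varepsilon P$. Unconditionally, $X_0,\dots,X_m$ have law $P$, and $X_-$ has law at most $P/\varepsilon$.

Put $M=\|W\|_F+\prod_l\|U_l\|_F$. For linear embeddings, omit all terms involving $U_l$ throughout. Minkowski's inequality, applied to the rows of a matrix $U$, gives $\|UX\|_{L^4}\le3\|U\|_F$. Hence $\|f(X)\|_{L^4}\le3M$.

Fix unit vectors $e\in\mathbb R^q$ and $v\in\mathbb R^d$. Replacing $W$ by $W+sev^\top$ gives $f_s=f+se\langle v,\cdot\rangle$. Define
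$$Q_s=\frac{R(f_s)+R(f_{-s})-2R(f)}{s^2}.$$
At a local minimum, $Q_s\ge-2\lambda$ for all small $s>0$. At a global minimum this holds for all $s>0$.

For $k\in\{1,\dots,m,-\}$ write
$$w_k=\langle v,X_0-X_k\rangle,\qquad\Gamma_k=2\langle f(X_0)-f(X_k),e\rangle\,w_k .$$
Under $f_s$ the squared distances are $D_k(s)=D_k+s\Gamma_k+s^2w_k^2$. Let $a(s)=\min_{j\le m}D_j(s)$ and $b(s)=D_-(s)$, with $a=a(0)$ and $b=b(0)$. Derivatives of $\varphi$ are evaluated at $(a,b)$ unless stated otherwise.

**Claim 1.** *At a local minimum, $M\lesssim1$ and $M^2\lesssim\mathbb ED_-$. If $\theta\ne0$, then $M>0$.*

*Proof.* Let $N_l=\|W\|_F^2+\|U_l\|_F^2$. Multiplying $W$ and $U_l$ by $\sqrt t$ multiplies $f$ by $\sqrt t$. Up to a constant, the objective becomes $\mathbb E\varphi(ta,tb)+\lambda tN_l$. This is convex in $t\ge0$, so its local minimum at $t=1$ is global.

Comparison with $t=0$ gives $\lambda N_l\le\varphi_0$. Differentiation at $t=1$ gives
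$$\lambda N_l=-\mathbb E[a\varphi_1+b\varphi_2]\le\mathbb ED_- .$$
Both bounds follow, since $M\le N_*^{1/2}+N_*^{h/2}$ with $N_*=\max_lN_l$. If $\theta\ne0$, then $\mathbb ED_->0$, so $M>0$. ∎

**Claim 2.** *For any $\theta$ and $0<s\le1$, let*
$$\tau_s=\max_{i,j\le m}\big[s|\Gamma_i-\Gamma_j|-(D_i-a)-(D_j-a)\big].$$
*Then $\tau_s\ge0$ and*
$$Q_s\le2\,\mathbb E\big[\varphi_1\max_{j\le m}w_j^2+\varphi_2w_-^2\big]+\beta\sum_k\mathbb E\big(|\Gamma_k|+sw_k^2\big)^2-\frac{\mathbb E[\varphi_1\tau_s]}{s^2}.\tag{1}$$
*If $M\lesssim1$, the first two terms sum to at most a constant $\Lambda\lesssim1$.*

*Proof.* Taking $i=j$ to be a nearest positive shows that $\tau_s\ge0$. Now take a maximizing pair, ordered so that $\Gamma_i\le\Gamma_j$. From $a(s)+a(-s)\le D_i(s)+D_j(-s)$ we get
$$a(s)+a(-s)-2a\le2s^2\max_jw_j^2-\tau_s .$$
Also $b(s)+b(-s)-2b=2s^2w_-^2$. Smoothness gives
$$\varphi(a(s),b(s))\le\varphi(a,b)+\varphi_1\cdot(a(s)-a)+\varphi_2\cdot(b(s)-b)+\frac\beta2\sum_k(D_k(s)-D_k)^2,$$
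because $|a(s)-a|\le\max_j|D_j(s)-D_j|$. Add this inequality for $s$ and $-s$, and use $\varphi_1\ge0$, to obtain (1).

The last statement follows from Cauchy–Schwarz and the bounds $\|w_k\|_{L^4}\le6\varepsilon^{-1/4}$ and $\|f(X_0)-f(X_k)\|_{L^4}\le6M\varepsilon^{-1/4}$. ∎

The next claim turns overlap into negative curvature. It does not assume that $f(X)$ has a density.

**Claim 3.** *Let $M\lesssim1$, and let $v,A,B,G,z,z'$ be as in Theorem 1, with no optimality assumption on $f$. Put $e=(z'-z)/\Delta$, $g=P(G)$ and $\omega=\omega_f(A,B)$. For $0<s\le1$,*
$$\Lambda-Q_s\ge\frac{2c\,\varepsilon^{m+1}g^2\delta^2\Delta}{m^2}\cdot\frac{\omega^m}{20r+\delta s}.\tag{2}$$
*If $s=20r/\delta\in(0,1]$, then also*
$$\Lambda-Q_s\ge\frac{c\,\varepsilon^{m+1}g^2\delta^2\Delta}{40r}\,\min\{P(A),P(B)\}^m.\tag{3}$$

*Proof.* We may assume that $A$ and $B$ are non-empty. Then $\delta\le4$ and $r\le\Delta/8$. Consider tuples with
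$$X_0,X_-\in G,\qquad X_2\in B,\qquad X_1,X_3,\dots,X_m\in A.\tag{4}$$
For these, $b\le\Delta^2/4\le a$, so $\varphi_1\ge c$. Furthermore,
$$\Gamma_1-\Gamma_2=2\langle f(X_0)-z,e\rangle(w_1-w_2)+2\langle z-f(X_1),e\rangle w_1-2\langle z-f(X_2),e\rangle w_2 .$$
Here $\langle f(X_0)-z,e\rangle\ge3\Delta/4$, $|w_1-w_2|\ge\delta$ and $|w_1|,|w_2|\le4$. Therefore
$$|\Gamma_1-\Gamma_2|\ge\tfrac32\delta\Delta-16r\ge\delta\Delta.\tag{5}$$

Fix the anchor $X_0\in G$ and its label. Its squared distances to $f(A\cup B)$ lie in an interval of length $4r\|f(X_0)-z\|\le5\Delta r$. Cover this interval by disjoint consecutive cells $I_1<\dots<I_J$ of length $s\delta\Delta/4$, where $J\le20r/(s\delta)+1$.

Push the common part of the two measures in Definition 1 forward by $y\mapsto\|f(X_0)-y\|^2$. Let $\nu_k$ be the mass it gives to $I_k$, and let $\bar\nu_k=\sum_{l\ge k}\nu_l$. Thus $\bar\nu_1=\omega$.

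Suppose that (4) holds, that $D_1,D_2\in I_k$, and that the other positives fall in cells of index at least $k$. Then $D_1-a$ and $D_2-a$ are at most $s\delta\Delta/4$, so (5) gives $\tau_s\ge s\delta\Delta/2$. These events are disjoint for different $k$. By conditional independence, their union has conditional probability at least $\varepsilon^{m+1}g\sum_k\nu_k^2\bar\nu_k^{m-2}$.

Cauchy–Schwarz and comparison with an integral give
$$\sum_k\nu_k^2\bar\nu_k^{m-2}\ge\frac1J\Big(\sum_k\nu_k\bar\nu_k^{m/2-1}\Big)^2\ge\frac1J\Big(\int_0^\omega t^{m/2-1}\,dt\Big)^2=\frac{4\omega^m}{m^2J}.$$
Integrating over the anchor yields
$$\frac{\mathbb E[\varphi_1\tau_s]}{s^2}\ge\frac{2c\,\varepsilon^{m+1}g^2\delta\Delta\,\omega^m}{m^2sJ}.$$
Together with (1), this proves (2).

If $s=20r/\delta$, the entire interval has length at most $s\delta\Delta/4$. Then $\tau_s\ge s\delta\Delta/2$ on the whole event (4), which proves (3). ∎

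**Proof of Theorem 1.** Claim 1 gives $M\lesssim1$. Let $s\downarrow0$ in (2) and use $Q_s\ge-2\lambda$. ∎

From now on assume (G). In Theorems 2 and 3 we may suppose that $\sigma\le1/C$ for any constant $C$ of the permitted form. Otherwise their error bounds become trivial on enlarging the constant. In particular, let $\sigma\le\min\{\delta^2,1/4\}$.

We use two standard facts about a standard Gaussian vector $\xi$ [15]. A Lipschitz real function $u$ satisfies $\operatorname{Var}u(\xi)\le\mathbb E\|\nabla u(\xi)\|^2$. If $u$ is $1$-Lipschitz, then $\mathbb P(u(\xi)>\mathbb Eu(\xi)+t)\le e^{-t^2/2}$ for $t\ge0$.

The piecewise linear map $\xi\mapsto f(\mu_i+\Sigma_i^{1/2}\xi)$ has Jacobian of Frobenius norm at most $\sigma M$. Hence
$$\mathbb E\big[\|f(X)-z_i\|^2\mid Z=i\big]\le\sigma^2M^2,\qquad\mathbb P\big(\|f(X)-z_i\|>\sigma M(1+t)\mid Z=i\big)\le e^{-t^2/2}.\tag{6}$$

Let $\omega_{ij}$ be the overlap of $\mathbb P(Z=i,f(X)\in\cdot)$ and $\mathbb P(Z=j,f(X)\in\cdot)$. Writing $p_i$ for the densities of these measures with respect to the law of $f(X)$,
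$$\mathrm{err}(f)=\int\Big(\sum_ip_i-\max_ip_i\Big)\le\sum_{i<j}\omega_{ij}.\tag{7}$$

**Claim 4.** *Let $M\lesssim1$. Let $y_1,\dots,y_K\in\mathbb R^q$ have diameter $\Delta_*>0$. Suppose that $r_0\le\delta\Delta_*/192$ and that $\mathbb P(\|f(X)-y_l\|>r_0\mid Z=l)\le\sigma$ for all $l$. For each $i\ne j$ there are unit vectors $e,v$, depending only on the $y_l$ and $\mu_l$, such that for $0<s\le1$,*
$$(\omega_{ij}-2\sigma)_+^m\lesssim(\Lambda-Q_s)\,\frac{r_0+s}{\Delta_*}.$$

*Proof.* Choose $k$ with $\Delta=\|y_k-y_i\|\ge\Delta_*/2$. Put $e=(y_k-y_i)/\Delta$ and $v=(\mu_i-\mu_j)/\|\mu_i-\mu_j\|$. Define
$$E_l=\{x:\|f(x)-y_l\|\le r_0,\ |\langle v,x-\mu_l\rangle|\le\delta\}.$$
By Chebyshev's inequality, $\mathbb P(X\notin E_l\mid Z=l)\le2\sigma$. Therefore $P(E_l)\ge\pi/2$ and $\omega_{ij}\le\omega_f(E_i,E_j)+2\sigma$.

If $\|y_i-y_j\|>2r_0$, then $\omega_f(E_i,E_j)=0$, and the claim holds because $Q_s\le\Lambda$. Otherwise apply (2) with
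$$(A,B,G)=(E_i,E_j,E_k),\qquad z=y_i,\quad z'=y_k,\quad r=3r_0 .$$
These sets lie in the required slab because $\delta\le2/3$, and $E_i,E_j$ are separated by $\delta$ along $v$. ∎

**Proof of Theorem 2.** Take $y_l=z_l$. By Claim 1 and (6),
$$M^2\lesssim\mathbb ED_-\le\frac4\varepsilon\,\mathbb E\|f(X)-z_1\|^2\le\frac4\varepsilon\big(\Delta_*^2+\sigma^2M^2\big).$$
So $\Delta_*\gtrsim M>0$ for small $\sigma$. By (6), Claim 4 applies with $r_0=\sigma M(1+\sqrt{2\log(1/\sigma)})$, for which $r_0/\Delta_*\lesssim\bar\sigma$. Letting $s\downarrow0$ gives $\omega_{ij}\lesssim\bar\sigma^{1/m}$. The first statement follows from (7) and $K\le1/\pi$.

Now let $\theta$ be a global minimum. Fix $i\ne j$ and use the sets from the proof of Claim 4, this time with $r=\|z_i-z_j\|+r_0$. If $r>\delta\Delta/32$ or $20r/\delta>1$, then $r\gtrsim M$. Otherwise (3) and $Q_s\ge-2\lambda$ give $r\gtrsim\Delta\gtrsim M$.

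Since $r_0\lesssim\bar\sigma M$, we conclude that $\|z_i-z_j\|\gtrsim M$ for small $\sigma$. The tail bound in (6) proves the second statement. ∎

### B: Proof of Theorem 3

We first prove a form of the saddle-escape theorem of [12, 13] that needs only local smoothness and bounded variance.

**Claim 5.** *Let $F:\mathbb R^p\to[0,\infty)$ satisfy $F(\theta_0)\le F_0$. Consider a ball containing all points within distance $3$ of $\{F\le F_0+1\}$. Suppose that on this ball $F,\nabla F,\nabla^2F$ are $H$-Lipschitz, with $H\ge1$, and that sample gradients are unbiased with variance at most $H^2$.*

*For $\gamma,\zeta\in(0,1]$, the epochs of Section 4.4 can be run with $\mathrm{poly}(H,F_0,p,1/\gamma,1/\zeta)$ sample gradients so that, with probability at least $1-\zeta$, the selected point $\theta$ satisfies*
$$F(\theta)\le F_0+1,\qquad\|\nabla F(\theta)\|\le1,\qquad\nabla^2F(\theta)\succeq-\gamma I.\tag{8}$$

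*Proof.* Use step size $1/H$. For a small $S>0$ set
$$\kappa=\frac{8H\sqrt p\,S^2}\gamma,\quad T=\Big\lceil\frac{4H}\gamma\log\frac3S\Big\rceil,\quad\iota=\frac{S^2}{2T},\quad\chi=\frac{HS^2}{32T},\quad N=\Big\lceil\frac{4(F_0+1)}{\zeta\chi}\Big\rceil .$$
The quantity $\kappa^2N$ is at most $S^2\log(3/S)$ times a polynomial in the parameters. So an inverse-polynomial $S$ ensures
$$S\le\frac1{2H},\qquad\kappa\le\frac S2,\qquad5H\kappa^2N\le1 .$$
Use batches of size $\lceil2NTH^2/(\zeta\iota^2)\rceil$. We analyse the process in which any batch error of norm above $\iota$ is replaced by zero. As shown below, it stays in the ball. By Chebyshev's inequality it then agrees with the actual process with probability at least $1-\zeta/2$.

*Descent.* Let an epoch start at $x$. Let $x_0$ be the point after the random displacement, and let $x_{t+1}=x_t+d_t$ be the later iterates. Smoothness gives
$$F(x_{t+1})\le F(x_t)-\tfrac H4\|d_t\|^2+\iota^2/H .$$
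Since $\|\nabla F(x_0)\|\le H\|d_0\|+\iota$, it also gives
$$F(x_0)-F(x)\le\kappa(H\|d_0\|+\iota)+\tfrac H2\kappa^2\le\tfrac H8\|d_0\|^2+4H\kappa^2 .$$
Thus, for $1\le t\le T$,
$$F(x_t)\le F(x)+5H\kappa^2-\tfrac H8\sum_{u<t}\|d_u\|^2.\tag{9}$$
Steps have length at most $2$, and $\kappa\le1$. By induction, the process stays in the ball and $F\le F_0+1$ after every step.

Call an epoch *long* if $\sum_t\|d_t\|\ge S/2$. In a long epoch the last term of (9), at $t=T$, is at most $-\chi$. Hence there are at most $(F_0+1)/\chi$ long epochs.

*Escape.* If $\|\nabla F(x)\|>1$, then $\|d_0\|\ge(1-H\kappa-\iota)/H\ge1/(2H)$, and the epoch is long.

Suppose instead that $\nabla^2F(x)$ has a unit eigenvector $u$ with eigenvalue $-\gamma'<-\gamma$. Put
$$y_t=\langle x_t-x,u\rangle-\langle\nabla F(x),u\rangle/\gamma' .$$
While $\|x_t-x\|\le S$, Taylor's theorem gives $|y_{t+1}-(1+\gamma'/H)y_t|\le S^2$.

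A coordinate of a uniform point in a ball of radius $\kappa$ has density at most $\sqrt p/\kappa$. So $|y_0|\ge2HS^2/\gamma$ with probability at least $1/2$. On this event, $|y_t|$ grows by a factor of at least $1+\gamma/(2H)$ per step while the iterates stay within $S$ of $x$. If they all did so, we would have
$$2S\ge|y_T-y_0|\ge S^2(3/S-1)>2S .$$
So some iterate leaves this neighbourhood, and the epoch is long.

An epoch whose starting point violates (8) is therefore long with conditional probability at least $1/2$. The expected number of such epochs is at most $2(F_0+1)/\chi\le\zeta N/2$. ∎

**Proof of Theorem 3.** *Smoothing.* Let $F(\theta)=\mathbb EL(\theta+\rho\Xi)$, so that $F(\theta)\ge\lambda\|\theta\|^2$. Let $F_0$ be the maximum of $L$ on the ball of radius $\|\theta_0\|+1$.

On the ball of radius $\sqrt{(F_0+1)/\lambda}+5$, the loss of a tuple is Lipschitz in $\theta$. Its Lipschitz constant is a polynomial in the radius times $1+\sum_k\|X_k\|^2$, summed over the whole tuple. This has $L^2$ norm at most some polynomially bounded $H_0\ge1$. Choose $\rho=\sigma/(2H_0\sqrt p)$, so that $\|\rho\Xi\|\le\sigma/H_0$.

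Sample gradients exist almost surely, are unbiased for $\nabla F$, and have variance at most $H_0^2$. Differentiating a convolution with a uniform density produces a difference quotient. Hence each second derivative of $F$ is a double difference quotient of an average of $L$, and is $H_0/\rho^2$-Lipschitz.

Claim 5 therefore applies with a polynomial $H$, with $\gamma=\lambda$ and with $\zeta=\sigma$. Failure of (8) adds at most $\sigma$ to the expected error. Fix $\theta$ satisfying (8), and write $\hat\theta=\theta+\rho\Xi$.

*The weights are bounded.* Let $\theta^{(l)}$ be $\theta$ with all blocks except $W$ and $U_l$ set to zero. Convexity and $\varphi\ge0$ give $a\varphi_1+b\varphi_2\ge-\varphi_0$. The scaling in Claim 1 then shows, almost surely,
$$\langle\nabla L(\hat\theta),\hat\theta^{(l)}\rangle\ge2\lambda\|\hat\theta^{(l)}\|^2-2\varphi_0 .$$
Averaging over $\Xi$ and using (8),
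$$\|\theta^{(l)}\|\ge\langle\nabla F(\theta),\theta^{(l)}\rangle\ge2\lambda\|\theta^{(l)}\|^2-2\varphi_0-1 .$$
Thus $\|\theta\|\lesssim1$ and $\|\hat\theta\|\lesssim1$, independently of $\theta_0$.

Let $y_l$ be the mode centres of $f_\theta$, with diameter $\Delta_*$. Change one matrix at a time and use $\mathbb E[\|UX\|^2\mid Z=l]\le2\|U\|_F^2$. This shows that the centres of $f_{\hat\theta}$ are within $C\sigma$ of the $y_l$. By (6), every $f_{\hat\theta}$ satisfies the tail hypothesis of Claim 4 with these $y_l$ and a common $r_0\lesssim\bar\sigma$. Moreover,
$$V:=\|f_{\hat\theta}(X)-y_1\|_{L^4}\le\Delta_*+C\sigma .$$

*The centres are spread out.* For fixed $e,v$, compute $Q_s$ at $f_{\hat\theta}$. The Hessian bound in (8) gives
$$\lim_{s\downarrow0}\mathbb E_\Xi Q_s\ge-3\lambda.\tag{10}$$
Take $v=v_*$ and drop the last term of (1). The derivatives of $\varphi$ differ from their values at $(0,0)$ by at most $\beta(D_1+D_-)$. Also $\|D_k\|_{L^2}\lesssim V^2$ and $\mathbb E\Gamma_k^2\lesssim V^2$. Condition (I) now gives
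$$Q_s\le-4\lambda+C(\Delta_*^2+\sigma^2+s^2).$$
Comparison with (10) shows that $\Delta_*\gtrsim1$ for small $\sigma$.

*Recovery.* Apply Claim 4 to $f_{\hat\theta}$. Its directions $e,v$ do not depend on $\Xi$. We may therefore average over $\Xi$, let $s\downarrow0$ and use (10), obtaining
$$\mathbb E_\Xi(\omega_{ij}-2\sigma)_+^m\lesssim\bar\sigma .$$
Jensen's inequality and (7) complete the proof. ∎

### C: Proof of Theorem 4

**(a)** Let $\Pi=e_0e_0^\top$. The vectors $(I-\Pi)X_0$, $(I-\Pi)X_1$ and $(I-\Pi)X_-$ are i.i.d. and independent of the three $\Pi$-components. Conditional on those components, the mean of $D_1-D_-$ under $W$ equals its value under $W\Pi$. Indeed, the cross terms have mean zero and the remaining quadratic terms cancel. Jensen's inequality gives
$$L(W\Pi)\le L(W)-\lambda\|W(I-\Pi)\|_F^2 .$$
So a global minimum has $W=W\Pi$, and $WX$ is independent of $k$.

For $m=1$, the objective is convex in $A=W^\top W$. If $q\ge d$, we can write $W=OA^{1/2}$ where $O$ has orthonormal columns. A segment $A_u$ from $A$ to a global minimizer lifts to the continuous path $OA_u^{1/2}$. Hence every local minimum is global.

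**(b)** Take $v=e_0$. A positive has a different sign $t$ from the anchor with probability $2\varepsilon(1-\varepsilon)$. The negative does so with the complementary probability. Thus
$$\mathbb E\big[w_-^2-\max(w_1^2,w_2^2)\big]\ge\mathbb E\big[w_-^2-w_1^2-w_2^2\big]=2-12\varepsilon(1-\varepsilon)-2\sigma^2\ge\tfrac12 .$$
This proves (I), so $0$ is not a local minimum. Apply Theorem 2 with $\pi=1/(2n)$ and $\delta=1/3$.

**(c)** The collapsed embedding is $W_0=e_0^\top/\sqrt2$. Write the values of a nearby embedding $W$ on the modes as $t(\frac12-u(t,k))$. For independent uniform $k,k'$, put $\Psi=u(1,k)+u(-1,k')$. The corresponding squared distance across signs is $(1-\Psi)^2$. Squared distances within a sign are $O(\|\Psi\|_\infty^2)$. We omit terms of this order until the end.

Write $\Psi_j$ and $\Psi_-$ for the values associated with the anchor and an opposite-sign positive or negative. There are four cases.

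| Positives | Negative | Change in loss | Probability |
|---|---|---|---|
| at least one has the anchor's sign | opposite sign | $2(\Psi_-)_+$ | $p_1\ge(1-\varepsilon)^3$ |
| at least one has the anchor's sign | same sign | $0$ | $p_2$ |
| both opposite | same sign | $-2\max_j\Psi_j$ | $p_3=\varepsilon(1-\varepsilon)^3+\varepsilon^3(1-\varepsilon)$ |
| both opposite | opposite sign | $-2\max_j\Psi_j+2\Psi_-$ | $p_4=2\varepsilon^2(1-\varepsilon)^2$ |

In each case the anchor's sign is uniform, and the indices $k$ are independent and uniform. Averaging over that sign in the last two cases gives
$$2\,\mathbb E\max_j\Psi_j=\mathbb E\Psi+\mathbb E\Big[\max_{j\le2}u(1,k_j)+\max_{j\le2}u(-1,k_j')\Big]\le\mathbb E\Psi+4\,\mathbb E(\Psi)_+ .$$
The inequality holds because the bracket is the maximum of four variables distributed as $\Psi$.

Since $\sqrt2\,We_0=1-\mathbb E\Psi$, weight decay changes by at least $-\lambda\mathbb E\Psi$. Put $\eta=p_3-p_4+\lambda$. Then
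$$L(W)-L(W_0)\ge\big(2p_1-4(p_3+p_4)\big)\,\mathbb E(\Psi)_+-\eta\,\mathbb E\Psi-O(\|\Psi\|_\infty^2).$$
We have $p_3+p_4=\varepsilon(1-\varepsilon)$ and $p_3-p_4=\varepsilon(1-\varepsilon)(1-2\varepsilon)^2$. For $\varepsilon\le1/10$ and $\lambda\le1/4$, the first coefficient is at least $1$ and $0<\eta<1/2$. Therefore
$$L(W)-L(W_0)\ge\eta\,\mathbb E|\Psi|-O(\|\Psi\|_\infty^2).$$
As $\mathbb E|\Psi|\ge\|\Psi\|_\infty/n^2$, the right-hand side is non-negative for all $W$ near $W_0$. ∎
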